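# On the Exact Order of the Set Covering Gap in Random Vehicle Routing with Continuous Demands and a Large Fixed Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bramel and Simchi-Levi proved that the relative gap of the set covering relaxation vanishes on random vehicle routing instances, and offered this as the reason why branch and bound performs well. The work of an exact method is governed by the *absolute* gap, whose size they left open. We determine its order for $n$ customers placed uniformly in a square, with demands bounded away from zero and infinity and having a bounded density that is bounded below on some interval. Time windows are either absent, or of length bounded below with short service times. The capacity is $k+\theta$ times the mean demand, where $0<\theta<1$ and $k$ is a sufficiently large fixed integer. The gap is then almost surely of exact order $n^{k/(2k-1)}$. It keeps this order after the addition of all valid inequalities defined on at most $n^{\delta}$ customers, for some $\delta>0$. Even with these cuts at every node, branching on arcs, customer pairs or routes needs $\exp(\Omega(n^{k/(2k-1)}))$ nodes to close it.

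---

In the Vehicle Routing Problem with Time Windows (VRPTW), vehicles of limited capacity leave a depot, serve each customer during a prescribed interval, and return. The total distance is to be minimized. The leading exact methods use the formulation of Balinski and Quandt (1964), which has one variable per route. They solve its relaxation by column generation and then branch, as in Desrochers, Desrosiers and Solomon (1992). Later versions add cuts defined on small sets of customers, such as the subset-row inequalities of Jepsen et al. (2008).

Bramel and Simchi-Levi (1997) gave the standard explanation for this success: on random instances, the ratio of the integer and fractional optima tends to one. They bound the difference by $O(n^{8/9})$, and report $O(n^{3/4})$ when there are no time constraints. They also record a referee's remark that the difference might grow. Two questions remain. How large is the difference? And can branch and bound in fact close it?

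Earlier probabilistic work mostly concerns the optimal cost rather than the gap. With equal demands, the cost exceeds the radial lower bound by $O(\sqrt n)$ (Haimovich and Rinnooy Kan (1985)). With demands uniform between zero and the capacity, the excess is of order $n^{2/3}$ (Bramel, Coffman, Shor and Simchi-Levi (1992), Rhee (1993)).

As for tree sizes, small trees suffice for certain random packing programs (Dey, Dubey and Molinaro (2023), Dey, Molinaro and Xu (2026)). The closest work to ours points the other way. Frieze and Pegden (2017) separate the random traveling salesman tour from the Held–Karp bound and deduce that search trees are large. Pegden and Sevekari (2020) extend this to comb inequalities of bounded size. Both arguments find many copies of one fixed bad configuration of points.

In this paper we answer both questions for the model of Section 1, which has continuous demands and a large fixed capacity. *If the capacity lies strictly between $k$ and $k+1$ mean demands, the absolute gap is of exact order $n^{k/(2k-1)}$. Neither cuts on $n^\delta$ customers nor polynomially many of the usual branchings change this order.* In particular, small bad configurations cannot account for the gap.

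The proof shows that an integer solution must use routes that are wider than a fractional solution needs. We take the statistical distribution of the shapes of optimal routes, shrink those shapes, and realize the result as a cheaper fractional solution.

Three ingredients are borrowed. Counting matchings in random hypergraphs by the first moment is classical; see Cooper, Frieze, Molloy and Reed (1996). Large girth was used against local constraints by Arora, Bollobás, Lovász and Tourlakis (2006). Covering leftovers with ever smaller reserves is the idea of iterative absorption; see Barber et al. (2020).

Section 1 states the results, and Section 2 explains the exponent. Section 3 determines the order of the gap. Section 4 treats cuts and branching, and Section 5 lists the cases that remain open.

## 1 The Model and the Main Results

The depot is at the origin. Customer $i$ has a location $Y_i$, a demand $w_i$ and time data $\tau_i=(e_i,s_i,l_i)$. The customers are independent and identically distributed, and $Y_i$, $w_i$, $\tau_i$ are independent of one another. We assume the following.

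**(A1)** $Y_i$ is uniform on a fixed unit square $S$.

**(A2)** $w_i$ has mean 1 and a bounded density $f$. The density vanishes outside an interval $[a,b]$ with $a>0$, and is bounded away from zero on some interval.

**(A3)** $\tau_i$ has a density $\psi$ on $[0,1]^3$. For some $h>0$, we always have $l_i-e_i\ge h$ and $s_i\le h/4$.

Fix $\theta\in(0,1)$ and an integer $k$, and let the vehicle capacity be $Q=k+\theta$. Serving customer $i$ takes time $s_i/k$ and must be done within $[e_i,l_i]$. Vehicles are unlimited in number, travel at unit speed, may wait, and may leave and return to the depot at any time.

When $f$ and $\psi$ are Lipschitz on the whole space, dividing the demands by $Q$ gives a case of the model of Bramel and Simchi-Levi. All our statements and proofs also hold without time constraints: simply ignore the $\tau_i$.

Write $c(A)$ for the length of a feasible route $A$, and $w(A)$ for its load. Deleting a customer keeps a route feasible and does not lengthen it. Covering and partitioning therefore have the same value, both for integer and for fractional solutions. We use the partitioning form,

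$$\min\Big\{\sum_A c(A)y_A \;\Big|\; \sum_{A\ni i}y_A=1\ \ \forall i,\quad y_A\in\{0,1\}\ \ \forall A\Big\}.$$

Let $Z^*$ be its value and $Z^{\rm LP}$ the value of its linear relaxation. Put

$$\gamma=\frac{k}{2k-1}.$$

**Theorem 1.1** *Assume (A1)–(A3) and $0<\theta<1$. There are $k_0$ and $\beta>0$, depending only on $S,f,\psi,\theta$, with the following property. For every fixed $k\ge k_0$ there is a constant $C_k$ such that, almost surely, for all large $n$,*

$$\beta n^{\gamma}\le Z^*-Z^{\rm LP}\le C_k n^{\gamma}.$$

Call an inequality *$L$-local* if there is a set $T$ of at most $L$ customers such that, after adding multiples of the equations, the inequality involves only routes with at least two customers in $T$.

This covers every inequality in which the coefficient of $A$ depends only on $A\cap T$ and vanishes when $A\cap T$ is empty, such as a subset-row cut. It also covers every inequality on the arcs inside $T$, such as a capacity or two-path cut for $T$. Let $Z^{(L)}$ be the value of the relaxation after *all* valid $L$-local inequalities are added.

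**Theorem 1.2** *Under the hypotheses of Theorem 1.1, for every fixed $k\ge k_0$ there is $\delta>0$ such that, with $L=n^\delta$, almost surely $Z^*-Z^{(L)}\ge\beta n^\gamma$ for all large $n$.*

A *customer branching* picks a customer and a family of routes through it. One child requires that the customer be served by a route in the family, and the other child forbids this. Branching on an arc, on whether two customers share a vehicle, or on a route variable is of this kind. We let the bound at a node be the value of the relaxation with that node's branching constraints and all $L$-local inequalities valid for its integer solutions.

**Theorem 1.3** *Under the hypotheses of Theorem 1.2, and with the same $L$, there is $c_k>0$ such that the following holds almost surely for all large $n$. Every tree of customer branchings with at most $2^{c_kn^\gamma}$ leaves has a leaf whose bound is at most $Z^*-\frac12\beta n^\gamma$.*

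Such a search therefore cannot terminate, even if it is handed an optimal solution at the start and pricing and separation are free.

## 2 Motivation

Define the radial bound $R$ and the reduced cost $\bar c(A)$ by

$$R=\frac2Q\sum_{i=1}^n w_i|Y_i|,\qquad \bar c(A)=c(A)-\frac2Q\sum_{i\in A}w_i|Y_i|.$$

Every solution, integer or fractional, has cost $R+\sum_A\bar c(A)y_A$. A route has small reduced cost when it is compact and nearly full.

**Lemma 2.1** *Every feasible route satisfies*

$$\bar c(A)\ge \frac aQ\,{\rm diam}(A)+\frac2Q\,(Q-w(A))\min_{i\in A}|Y_i|. \tag{1}$$

*If the customers of $A$ lie in a square of side $\ell$ and can be served in any order, then the best order satisfies*

$$\bar c(A)\le C\ell\sqrt{|A|}+C(Q-w(A)), \tag{2}$$

*where $C$ depends only on $S$.*

**Proof.** For $i,j\in A$ we have $c(A)\ge|Y_i|+|Y_i-Y_j|+|Y_j|$. Average this with weights $p_ip_j$, where $p_i=w_i/w(A)\ge a/Q$. The terms $p_ip_j|Y_i-Y_j|$ in which $i$ is an end of a fixed diameter sum to at least $(a/Q)\,{\rm diam}(A)$. This gives (1).

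For (2), drive to the nearest customer, follow a shortest closed tour of $A$, and return. That tour has length at most $C\ell\sqrt{|A|}$ (Few (1955)). ∎

The rest of this section is informal and is not used in the proofs. Nearly full vehicles carry about $k+\theta$ customers on average, so a fixed share of them carry at most $k$. The number of $k$-customer routes through a given customer, with diameter and unused capacity about $r$, is of order $(nr^2)^{k-1}r$. Such routes first appear at $r=n^{\gamma-1}$. This suggests a total reduced cost of order $nr=n^\gamma$.

At this scale the available routes resemble a sparse random hypergraph. A fractional solution exists once each customer lies on polynomially many routes in $k$, since equal weights then nearly satisfy the equations. An integer solution requires exponentially many in $k$. The number of routes grows like $r^{2k-1}$, so the two requirements differ by a constant factor in $r$. That factor is the gap.

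The difficulty is that a customer served alone costs about $1/r$ times as much as a typical one. Nearly satisfying the equations is therefore not enough, and much of the proof goes into serving the leftover customers cheaply.

## 3 Proof of Theorem 1.1

Throughout, $k$ is large. The letters $C$ and $c$ denote positive constants that depend on neither $k$ nor $n$. The symbols $O$, $o$ and $\Omega$ refer to $n\to\infty$ with $k$ fixed. We use the inequalities of Hoeffding, McDiarmid and Efron–Stein in their standard forms; see Boucheron, Lugosi and Massart (2013).

Put $\eta=e^{-\sqrt k}$ and $L=n^\delta$, where $\delta>0$ will be required to be small at finitely many places. No route has more than $K=\lfloor Q/a\rfloor\le Ck$ customers. To a group of $m$ customers, with $\sqrt n/2\le m\le n$, we attach the scales

$$r=m^{\gamma-1},\qquad N=mr^2=m^{1/(2k-1)},\qquad\text{so that}\quad N^{k-1}r=1,\quad mr=m^\gamma .$$

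In this section a set of customers is always served in its cheapest feasible order. A *$j$-route* is a route with $j$ customers.

### Thin Weightings

A *weighting* gives nonnegative weights to routes with at least $k$ customers. The *coverage* of a customer is the total weight of the routes through it, and its *deficit* is the amount still to be covered. A *cycle* of length $g\ge2$ consists of distinct routes $A_1,\dots,A_g$ and distinct customers $i_p\in A_p\cap A_{p+1}$, with indices modulo $g$. A weighting is *thin* if:

(i) every $k$-route has weight at most $\eta$;

(ii) the $k$-routes of positive weight form no cycle of length at most $4\log_2L+2$;

(iii) the longer routes through any two given customers have total weight at most $L^{-3}$.

Lowering weights preserves thinness. A fractional solution is *diffuse* if it is the sum of two thin weightings and of weights on one-customer routes, and the $k$-routes through each customer weigh at most $1-k^{-6}$ in total. Let $Z^D\ge Z^{\rm LP}$ be the least cost of a diffuse solution. We will show that even $Z^D$ lies well below $Z^*$, as Section 4 requires.

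**Lemma 3.1** *Let $U=\sum_B g(B)$, where $B$ runs over the $j$-subsets of an independent sample and $g(B)\in[0,\alpha]$ depends only on the members of $B$. Suppose that $E[\sum_{B\supseteq T}g(B)\mid T]\le\Delta$ whenever $0<|T|<j$, the conditioning being on the members of $T$. Then ${\rm Var}\,U\le(\alpha+2^j\Delta)EU$.*

**Proof.** Disjoint sets contribute no covariance. Given the members of $B$, the sets that meet $B$ have expected total weight at most $\alpha+2^j\Delta$. Multiply by $g(B)$, take expectations and sum over $B$. ∎

**Lemma 3.2** *Consider independent, identically distributed customers whose demands have density $f$ and are independent of their other data. Suppose each disc of radius $r$ holds $O(N)$ of them on average. Give each set $A$ with $k\le|A|\le K$ a weight $y_A=O(N^{k-|A|})$ that is a symmetric function of its members and is at most $\eta$ when $|A|=k$. Suppose $y_A=0$ unless ${\rm diam}(A)=O(r)$ and $w(A)$ is within $O(r)$ of a fixed target. For $|A|>k$, averages of such weights with different targets are also allowed. Let $D_i$ be the coverage of $i$. Then:*

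*(a) Given customer $i$, the mean of $D_i$ is $O(1)$ and its standard deviation is at most $\sqrt{\eta E(D_i\mid i)}+o(1)$.*

*(b) Sets can be deleted so that the rest is thin. For each square of side $O(r)$, the deleted sets that meet it have expected weight $O(\sqrt N)$.*

**Proof.** Fix a set $T$ with $0<|T|<j$. The other members of a $j$-set of positive weight containing $T$ lie within $O(r)$ of $T$, and the last demand must fall in an interval of length $O(r)$. Hence

$$E\Big[\sum_{A\supseteq T,\,|A|=j}y_A\;\Big|\;T\Big]=O(N^{k-j}N^{j-|T|}r)=O(N^{1-|T|}). \tag{3}$$

This bound survives averaging over targets. For (a), condition on $i$ and apply Lemma 3.1 to each size separately, with $\Delta=O(1/N)$. Here $\alpha=\eta$ for size $k$, and $\alpha=O(1/N)$ for larger sizes.

For (b), let $z$ be the weight of the longer sets through two given customers. By (3) and Lemma 3.1, its conditional second moment is $O(N^{-2})$. Delete these sets whenever $z>N^{-1/2}$, a threshold that is below $L^{-3}$ if $\delta$ is small. The weight deleted for this pair is at most $\sqrt N z^2$. There are $O(N^2)$ pairs near the square on average, so the expected loss is $O(\sqrt N)$.

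A shortest cycle of $k$-sets is of one of two kinds. Either it consists of two sets with at least two common members, or consecutive sets share exactly one member and all other pairs are disjoint. Delete the sets in every configuration of these kinds with $g\le4\log_2L+2$ sets.

Such a configuration has at most $g(k-1)$ customers. Each of its sets has a member lying in no other set, whose demand must fall in an interval of length $O(r)$. So the expected number of configurations that meet the square is $(O(N^{k-1}r))^g=O(1)^g$. The expected number of deleted sets meeting the square is thus $L^{O(1)}$, which is at most $\sqrt N$ for small $\delta$. ∎

### Packing One Cell

We first need smooth distributions on demand vectors that fill a vehicle. We use the following theorem of Wang and Wang (2011). Suppose a distribution has a monotone density on an interval of length $d$, and its mean is at distance at least $d/J$ from both ends. Then there are $J$ random variables with this distribution whose sum is constant.

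For $\mu$ near 1, let

$$f_\mu(w)=f(w)\Big(1+\frac{(\mu-1)(w-1)}{{\rm Var}(w_1)}\Big).$$

This is a density with mean $\mu$, and it is an affine function of $\mu$.

**Lemma 3.3** *Let $j\in\{k,k+1\}$, $|t-j|\le b+1$ and $r\le k^{-10}$. There is a symmetric sub-probability density $G_{j,t}$ on $\mathbb R^j$, supported where $t-r\le\sum_i w_i\le t$, such that*

$$G_{j,t}\le\frac{3^k}{r}\prod_{i=1}^j f(w_i),$$

*and whose one-dimensional marginal is within $Ck^{-9}$ of $f_{t/j}$ in $L^1$.*

**Proof.** Fix an interval $I$ with $f\ge c$ on a neighborhood of $I$. Let $J=\lceil k^{3/4}\rceil$. Draw $j-J$ coordinates independently from the density

$$\frac{jf_{t/j}-J\mathbf 1_I/|I|}{j-J},$$

which lies between $0$ and $2f$. Let $X$ be their sum. Then $(t-EX)/J$ is the midpoint of $I$. Discard the outcomes with $|X-EX|>J|I|/6$. By Hoeffding's inequality they have probability at most $2e^{-c\sqrt k}$.

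For every other outcome there is a linear density on $I$ with mean $(t-X)/J$. By the theorem just quoted, we can draw the remaining $J$ coordinates from it so that they sum to $t-X$. The pairs formed by a mean and a suitable joint law make up a compact set, so the choice can be made measurably.

The linear density is affine in $X$. Its average is therefore the uniform density on $I$, up to an $L^1$ error of $Cke^{-c\sqrt k}$ caused by the discarded outcomes.

Now add independent uniform noise from $[-k^{-10},k^{-10}]$ to $J-1$ of these coordinates. From the last one, subtract the total noise and an independent variable uniform on $[0,r]$. Each coordinate moves by at most $k^{-9}$, so its marginal changes by at most $Ck^{-9}$. The joint density is at most

$$2^j(k^{10}/c)^J\,r^{-1}\prod_i f(w_i)\le 3^kr^{-1}\prod_i f(w_i).$$

Finally, permute the coordinates at random. ∎

Consider $M$ *new* customers with independent demands of density $f$. Consider also some *old* customers with arbitrary fixed demands in $[a,b]$ and deficits $d_i\in[0,1]$. A set is *allowed* if its load is in $[Q-r,Q]$ and it consists of $k$ new customers, or $k+1$ new customers, or $k+1$ new customers and one old one. Locations and times play no part in the next lemma.

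**Lemma 3.4** *Suppose $4kN\le M=O(N)$ and $\sum_i d_i\le k^{-2}M$. With probability $1-e^{-\Omega(N)}$ there is a thin weighting of allowed sets that covers each new customer by at most $1-k^{-6}$ and each old one by at most $d_i$, and leaves a total deficit of at most $k^{-4}M$.*

*Suppose in addition that all $d_i\in\{0,1\}$ and that $M/N$ exceeds a suitable constant depending on $k$. Then disjoint allowed sets achieve the same deficit bound, with the same probability estimate.*

**Proof.** Put $\lambda=\sum d_i/M$ and $\lambda'=\sum d_iw_i/M$, and define

$$p_k=\frac{1-\theta+(k+1)\lambda'}{Q},\qquad p_{k+1}=\frac{\theta-k\lambda'}{Q}-\lambda .$$

Both are positive for large $k$, and

$$kp_k+(k+1)(p_{k+1}+\lambda)=1,\qquad Q(p_k+p_{k+1}+\lambda)-\lambda'=1. \tag{4}$$

For a $j$-set $B$ of new customers let

$$H_{j,t}(B)=\frac{M\,G_{j,t}\big((w_i)_{i\in B}\big)}{\binom Mj\prod_{i\in B}f(w_i)} .$$

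Give $B$ the weight $p_jH_{j,Q}(B)$, for $j=k,k+1$. For an old customer $i$ and $|B|=k+1$, give $B\cup\{i\}$ the weight $(d_i/M)H_{k+1,Q-w_i}(B)$. We have $H_{j,t}=O(N^{k-j})$, and a $k$-set has weight at most

$$\frac{3^k}{r\binom{M-1}{k-1}}\le3^k\Big(\frac{kN}{M}\Big)^{k-1}\le\eta. \tag{5}$$

So Lemma 3.2 applies to the weights induced on sets of new customers.

Under $H_{j,t}$, a new customer of demand $w$ has expected coverage $jG(w)/f(w)$, where $G$ is the marginal of $G_{j,t}$. If each such marginal were exactly $f_{t/j}$, the expected coverage under our weighting would be exactly 1. This follows from (4), because $f_\mu$ is affine in $\mu$. Lemmas 3.3 and 3.2(a) therefore give

$$E|D_i-1|\le Ck^{-9}+\sqrt\eta+o(1)$$

for each new customer.

An old customer has coverage $(d_i/M)\sum_BH_{k+1,Q-w_i}(B)$. The sum has mean within $Ck^{-9}M$ of $M$, and variance $O(M)$ by (3) and Lemma 3.1. Hence $E|D_i-d_i|\le(Ck^{-9}+o(1))d_i$.

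Make the deletions of Lemma 3.2(b). A pair formed by an old customer $i$ and a new one carries a weight with second moment $O(d_i^2/M^2)$. These moments sum to $O(1)$, so such pairs can be treated as in the proof of that lemma. The expected weight deleted is $O(\sqrt N)$ in all.

Next, at each over-covered customer, lower the weights of its sets by a total equal to the excess. This creates at most $k+2$ times as much deficit. Finally multiply all weights by $1-k^{-6}$. The result is thin, and its expected deficit is at most $Ck^{-6}M$.

The least deficit achievable under the stated conditions changes by at most $k+2$ when one new demand changes, since we may delete the sets through that customer. McDiarmid's inequality gives the first claim.

For the second claim we use a theorem of Kahn (1996). For every $K$ and $\epsilon>0$ there is $\alpha>0$ with the following property. If a fractional matching $y$ on sets of size at most $K$ puts weight at most $\alpha$ on the sets through any two elements, then there are at least $(1-\epsilon)\sum_Ay_A$ disjoint sets in its support.

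Take $\epsilon=k^{-6}$. By (5) and thinness, the theorem applies to our weighting once $M/N$ is large enough. Every allowed set has load $Q-o(1)$, so the disjoint sets carry at least a fraction $1-k^{-6}-o(1)$ of the demand that $y$ carries. All demands lie in $[a,b]$, so the expected number of uncovered customers is again at most $Ck^{-6}M$. Apply McDiarmid's inequality to the least such number. ∎

### Serving the Leftover Customers

Every time window contains an interval $[ph/2,(p+1)h/2]$ with $p$ an integer. Call the first such interval the customer's *slot*, and let $\pi_0$ be the least positive probability of a slot. Any $k+2$ customers with a common slot need at most $h/3$ units of service time. If they lie within distance $o(1)$ of each other, they can be served in any order.

Split the customers by index into groups $P_0,P_1,\dots$ of sizes $m_0,m_1,\dots$. Take $m_1=\lfloor n/k\rfloor$ and $m_{q+1}=\lfloor m_q/2\rfloor$, stopping at the first size below $2\sqrt n$. The group $P_0$ holds everyone else.

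Let $r_q,N_q$ be the scales of $P_q$. The *cells* of stage $q$ are the dyadic subsquares of $S$ whose side $\ell_q$ lies in $[\sigma\sqrt k\,r_q,\,2\sigma\sqrt k\,r_q)$, where $\sigma=3/\sqrt{\pi_0}$. Each cell is a union of cells of the previous stage. Put $M_0=m_0\ell_0^2$.

A *start* is a weighting on $P_0$, chosen without looking at the other groups, with three properties. It is a sum of two thin weightings. It covers no customer by more than $1-k^{-6}$. It leaves a deficit of at most $3k^{-4}M_0$ in each cell of stage 0.

**Lemma 3.5** *Each of the following holds outside an event of probability $\exp(-n^{\Omega(1)})$.*

*(a) There is a thin start, called the standard start, each of whose routes lies in one cell. In each cell it has deficit at most $2k^{-4}M_0$ and reduced cost at most $Cr_0M_0$.*

*(b) A given start extends to a diffuse solution at an additional reduced cost of at most $Ck^{-1/2}n^\gamma$.*

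*(c) $Z^*-R=O(n^\gamma)$.*

**Proof.** By the Chernoff bound we may assume that, for every stage $q$, cell and slot, the number of members of $P_q$ is $1+o(1)$ times its mean. This mean is at least $9kN_q$.

At stage $q$, apply Lemma 3.4 to each cell and slot. The members of $P_q$ are new, and the members of earlier groups are old, with their current deficits. The new demands are independent of everything used so far.

Suppose stage $q-1$ left a deficit of at most $3k^{-4}m_{q-1}$ per unit area in each of its cells. Since $m_{q-1}\le2km_q$, the hypothesis $\sum d_i\le k^{-2}M$ holds for large $k$. Stage $q$ then leaves at most $2k^{-4}m_q$ per unit area in each cell, and the induction continues. At stage 0 there are no old customers.

By (2), each route of stage $q$ has reduced cost at most $Ckr_q$, and it contains at least $k$ members of $P_q$. This proves (a), and shows that stage $q$ costs at most $Cm_q^\gamma$. The stages $q\ge1$ together cost at most $C(n/k)^\gamma$. The final deficit is $O(\sqrt n)=o(n^\gamma)$, and we cover it with one-customer routes.

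The $k$-routes of different applications of Lemma 3.4 share no customers with each other or with the start. Two customers can share a route only at the stage of the later one. Hence the solution is diffuse, which proves (b).

For (c), run all stages with the second claim of Lemma 3.4, taking $\sigma$ large in terms of $k$. ∎

On the exceptional events we serve every customer alone, at cost $O(n)$. Therefore

$$\kappa=\liminf_{n\to\infty}\frac{E(Z^*-R)}{n^\gamma}<\infty,\qquad \kappa_D=\limsup_{n\to\infty}\frac{E(Z^D-R)}{n^\gamma}\le C_0,$$

where $C_0$ does not depend on $k$. Our aim is to show that

$$\kappa_D\le\kappa-c. \tag{6}$$

This is clear if $\kappa>C_0+1$. From now on we assume $\kappa\le C_0+1$.

### The Shapes of Optimal Routes

Label the members of a $j$-set of load at most $Q$ in random order. Write their locations as $x+ru_p$ and their demands as $\xi_p-rv/j$, where $\sum_p u_p=0$, $\sum_p\xi_p=Q$ and $v\ge0$. Thus $x$ is the centroid and $rv$ is the unused capacity. We call $\omega=(x,u,\xi,v,\tau)$ the *shape* of the set.

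With $z_p=u_{p+1}-u_p$, define a measure on shapes by

$$d\Lambda_j=\frac{\mathbf 1_S(x)}{j!}\prod_{p=1}^jf(\xi_p)\psi(\tau_p)\;dx\,dz_1\cdots dz_{j-1}\,d\xi_1\cdots d\xi_{j-1}\,dv\,d\tau .$$

The passage from customer data to shapes has Jacobian $r^{2j-1}$, and translation is continuous in $L^1$. So for $j\ge2$ and each bounded Borel set $B$, among $m$ customers,

$$E\,\#\{j\text{-sets with shape in }B\}=mN^{j-k}\big(\Lambda_j(B)+o(1)\big). \tag{7}$$

Call the order $1,\dots,j$ *timely* if $e_p+(s_p+\dots+s_q)/k\le l_q$ for all $p\le q$. A feasible order is timely. An order that satisfies these inequalities strictly is feasible once $r$ is small.

Let $W_p=\xi_1+\dots+\xi_p$. Expanding $|x+ru_p|$ to first order and summing by parts shows that, in this order, $\bar c/r$ tends to

$$\frac{2|x|v}{Q}+\sum_{p=1}^{j-1}\Big(|z_p|+\Big(\frac{2W_p}Q-1\Big)\frac{\langle z_p,x\rangle}{|x|}\Big), \tag{8}$$

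uniformly on compact sets with $x\ne0$. Let $\hat c(\omega)$ be the minimum of (8) over all timely orders, or $\infty$ if there is none. When all $\xi_p\ge a$, the expression (8) is at least

$$\frac{2|x|v}Q+\frac{2a}Q\sum_{p=1}^{j-1}\min(p,j-p)\,|z_p| . \tag{9}$$

*Scaling* a shape by $t>0$ means replacing $(u,v)$ by $(tu,tv)$. It multiplies $\hat c$ by $t$ and $\Lambda_k$-measure by $t^{2k-1}$.

A *profile* is a family $\nu=(\nu_j)_{k\le j\le K}$ of finite measures on shapes, invariant under relabeling, that serves the whole population. That is, for every bounded continuous $F$,

$$\sum_j\int\sum_{p=1}^jF(x,\xi_p,\tau_p)\,d\nu_j=EF(Y_1,w_1,\tau_1). \tag{10}$$

Its cost is $\hat c(\nu)=\sum_j\int\hat c\,d\nu_j$. Condition (10) does not involve $u$ or $v$, so scaling preserves it. Put $\varphi=(1-\theta)/4$.

**Lemma 3.6** *There is a profile with $\hat c(\nu)\le\kappa$ such that:*

*(i) $\nu_k\le\Lambda_k$, and the total mass of $\nu_k$ is at least $3\varphi/k$;*

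*(ii) $\nu_k(B)\le\varphi/k$ for every symmetric Borel set $B$ with $\Lambda_k(B)<e^{\varphi k/4}$.*

**Proof.** Take $m=n$ along a sequence attaining $\kappa$. Let $\nu^n_j(B)$ be $1/n$ times the expected number of $j$-routes with shape in $B$ in an optimal integer solution.

Routes with a customer within distance $\epsilon$ of the depot have total mass at most $\pi\epsilon^2$. For the other routes, (1) and Markov's inequality control $u$ and $v$. The measures are therefore tight, and we pass to weak limits $\nu_j$.

By (7), $\nu_j=0$ for $2\le j<k$, and $\nu_k\le\Lambda_k$. Also $\nu_1=0$, because $b<Q$. Each customer is served exactly once, which gives (10) in the limit. Timeliness is a closed condition, so Fatou's lemma gives $\hat c(\nu)\le\kappa$.

Write $|\nu_j|$ for total mass. Taking $F=1$, and then $F$ equal to the demand, in (10) gives $\sum_j j|\nu_j|=1$ and $Q\sum_j|\nu_j|=1$. Hence

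$$|\nu_k|\ge\sum_j(k+1-j)|\nu_j|=\frac{1-\theta}Q\ge\frac{3\varphi}k .$$

For (ii), regularity of the measures lets us assume that $B$ is bounded and open. Let $t=\lceil\varphi n/k\rceil$. Disjoint sets of customers are independent. So by (7), the expected number of families of $t$ disjoint $k$-sets with shapes in $B$ is at most

$$\frac{\big(n(\Lambda_k(B)+o(1))\big)^t}{t!}\prod_{i<kt}\Big(1-\frac in\Big)\le\Big(\frac{ek}\varphi\,e^{\varphi k/4}\,e^{-\varphi k/2}+o(1)\Big)^t .$$

For large $k$ this tends to zero. Thus $\nu_k(B)\le\liminf_n\nu_k^n(B)\le\varphi/k$. ∎

Part (ii) is the only place in the lower bound where integrality matters. It says that a profile coming from integer solutions must be spread over a very large set of shapes.

### Shrinking the Routes

**Lemma 3.7** *There is a profile $\nu'$ with $\nu'_k\le\eta\Lambda_k$ and $\hat c(\nu')\le\kappa-c$.*

**Proof.** We first show that very cheap shapes are rare. Bound $e^{-\hat c}$ by a sum over all $k!$ orders and use (9). Since $\int e^{-t|z|}dz=2\pi/t^2$,

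$$\int e^{-\hat c}\,d\Lambda_k\le\|f\|_\infty\int_S\frac{Q\,dx}{2|x|}\;\prod_{p=1}^{k-1}2\pi\Big(\frac{Q}{2a\min(p,k-p)}\Big)^2\le C^k .$$

Here we used $\prod_p\min(p,k-p)\ge((k-1)!)^2/k^{k-1}\ge(k/e^2)^{k-1}$. It follows that $\Lambda_k\{\hat c\le k\}\le(eC)^k$. By scaling, there is $c_1>0$, independent of $k$, with $\Lambda_k\{\hat c\le c_1k\}\le2^{-k}$.

Let $\nu$ be the profile of Lemma 3.6, and let $g=d\nu_k/d\Lambda_k\le1$. The set $\{g>e^{-\varphi k/4}\}$ has $\Lambda_k$-measure less than $e^{\varphi k/4}$, so its $\nu_k$-measure is at most $\varphi/k$. Therefore the set

$$B=\{g\le e^{-\varphi k/4},\ \hat c>c_1k\}$$

satisfies $\nu_k(B)\ge\varphi/k$ and $\int_B\hat c\,d\nu_k\ge c_1\varphi$.

Scale the part of $\nu_k$ on $B$ by $e^{-\varphi/16}$, and scale the rest of $\nu_k$ by $e^{1/\sqrt k}$. Leave the other $\nu_j$ alone. The result $\nu'$ is a profile. The density of $\nu'_k$ is at most

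$$e^{-\varphi k/4}e^{(2k-1)\varphi/16}+e^{-(2k-1)/\sqrt k}\le\eta,$$

and

$$\hat c(\nu')\le e^{1/\sqrt k}\kappa-(1-e^{-\varphi/16})\,c_1\varphi .$$

Since $\kappa\le C_0+1$, this is at most $\kappa-c$ for large $k$. ∎

### From Shapes Back to Customers

**Lemma 3.8** *If a profile satisfies $\nu_k\le\eta\Lambda_k$ and $\hat c(\nu)\le C_0+1$, then $\kappa_D\le\hat c(\nu)+Ck^{-1/2}$, provided $\delta$ is small enough.*

**Proof.** By Lemma 3.5(b), it suffices to build a start whose expected reduced cost is at most $(\hat c(\nu)+C/k+o(1))n^\gamma$. We work with $P_0$, its scales $r,N$ and its cells.

*Step 1: smoothing the profile.* Discard the shapes with $\max_p|u_p|>k^{20}$. By (9) and Markov's inequality, this uncovers a fraction at most $Ck^{-18}$ of the population.

We approximate what remains by measures $g_j\Lambda_j$. The functions $g_j\ge0$ are to be continuous and symmetric, with $g_k\le\eta$. They are to have compact support in the open set on which $x$ is a nonzero interior point of $S$, $v>0$, $\max_p|u_p|<2k^{20}$, $\hat c<\infty$, and no timeliness inequality is tight in any order. On this set $\hat c$ is continuous.

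For $j=k$, approximate the density in $L^1((1+\hat c)\Lambda_k)$. For $j>k$ we must first create a density. With arbitrarily small loss, restrict to a compact set on which $x\ne0$ and all $s_p>0$. Multiply every $s_p$ by a factor slightly below 1, which makes timely orders strictly timely. Then convolve with a narrow symmetric kernel that increases $v$.

These operations raise the cost arbitrarily little. By (10), the marginal of $(x,\xi_1,\tau_1)$ has a density, so they change that marginal arbitrarily little in $L^1$. In particular, little mass lands where the density of $\Lambda_j$ vanishes, and we discard it. Now approximate as for $j=k$.

Let $\rho(x,w,\tau)$ be the density, relative to the law of a customer, of the measure that the $g_j\Lambda_j$ define through the left side of (10). We can arrange that their cost is at most $\hat c(\nu)+\eta$ and that

$$E(\rho-1)_+\le\eta,\qquad E(1-\rho)_+\le Ck^{-18}.$$

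*Step 2: weights on actual routes.* Give each $j$-set of shape $\omega$ the weight $N^{k-j}g_j(\omega)$. For large $n$, all sets of positive weight are feasible. By (7) and (8), their expected reduced cost is at most $(\hat c(\nu)+\eta+o(1))m_0^\gamma$.

The change of variables behind (7), with one customer held fixed, gives $E(D_i\mid i)=\rho(Y_i,w_i,\tau_i)+o(1)$ uniformly. Lemma 3.2 applies to these weights. Define

$$\alpha_\pm(x)=E\big[(\pm(\rho-1))_++\sqrt{\eta\rho}\;\big|\;Y_1=x\big].$$

These functions are continuous, with $\int_S\alpha_+\le3\sqrt\eta$ and $\int_S\alpha_-\le Ck^{-18}$. So the set

$$U=\{x\in S:\ \alpha_+(x)\le\eta^{1/4}/4,\ \ \alpha_-(x)\le k^{-5}/4\}$$

has area at least $1-1/k$.

Call a cell *good* if, summing over its customers,

$$\sum_i(D_i-1)_+\le\eta^{1/4}M_0,\qquad\sum_i(1-D_i)_+\le k^{-5}M_0,$$

and the sets that meet it and are deleted by Lemma 3.2(b) weigh at most $k^{-7}M_0$. Otherwise call it *bad*.

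For a cell within distance $o(1)$ of $U$, Lemma 3.2(a) shows that each of the two sums has mean at most half its bound. Each sum also has variance $O(N)$, by the Efron–Stein inequality. Indeed, resampling customer $i$ changes it by at most $2+K(D_i+D_i')$, where $D'_i$ is the new coverage. A change occurs only if the old or the new location is within $O(r)$ of the cell, and the coverages have bounded conditional second moments.

By the inequalities of Chebyshev and Markov, a cell within distance $o(1)$ of $U$ is therefore bad with probability $O(N^{-1/2})$.

*Step 3: repairing the bad cells.* Let $d(x)$ be the distance from $x$ to the nearest bad cell, and put

$$\chi(x)=\min\Big\{1,\Big(\frac{d(x)}{r\log n}-1\Big)_+\Big\}.$$

Multiply the weight of each route of Step 2 by the value of $\chi$ at its centroid. In each cell, add the standard start multiplied by the value of $1-\chi$ at the center of the cell.

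A cell that meets $U$ has $\chi=1$ at its center with probability $1-O(N^{-1/2}\log^2n)$. So the added routes have expected reduced cost at most $(C/k+o(1))m_0^\gamma$.

Bad cells now see only the standard start. Over distances $O(r)$, the function $\chi$ varies by $o(1)$. Hence, in a good cell, the coverage of $i$ is a convex combination of $D_i$ and its standard coverage, up to an error $o(1)D_i$. Every cell thus has total excess coverage at most $(\eta^{1/4}+o(1))M_0$ and total deficit at most $(2k^{-4}+k^{-5}+o(1))M_0$.

Make the deletions of Lemma 3.2(b). They add a deficit of at most $Ck^{-6}M_0$ per cell. Then remove the excess coverage by lowering weights, as in Lemma 3.4. All routes have diameter at most $4k^{20}r$, so each cell is affected by the excess in at most $Ck^{40}$ cells. Its deficit grows by at most

$$Ck^{41}(\eta^{1/4}+o(1))M_0\le k^{-5}M_0 .$$

Finally multiply all weights by $1-k^{-6}$. The deficit in each cell is now at most $3k^{-4}M_0$, so we have a start. Lowering weights has not raised the reduced cost, because $\bar c\ge0$. ∎

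Lemmas 3.7 and 3.8 give (6) for large $k$. So there is $\beta>0$, independent of $k$, such that for all large $n$,

$$EZ^*-EZ^D\ge2\beta n^\gamma. \tag{11}$$

Let $d_{\max}=\max_{x\in S}|x|$. Changing one customer changes $Z^*$ and $Z^{\rm LP}$ by at most $2d_{\max}$, since we can delete that customer from all routes and serve it alone. By McDiarmid's inequality, a deviation of $\beta n^\gamma/2$ from the mean has probability $\exp(-\Omega(n^{2\gamma-1}))$. This is summable because $\gamma>1/2$.

Since $Z^{\rm LP}\le Z^D$, the lower bound of Theorem 1.1 follows from (11) and the Borel–Cantelli lemma. The upper bound follows from Lemma 3.5(c) and $Z^{\rm LP}\ge R$. ∎

## 4 Cutting Planes and Branching

We now show that a diffuse solution looks like an average of integer solutions on every small set of customers. Say that a route *meets $T$ twice* if it has at least two customers in $T$.

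**Lemma 4.1** *Let $k$ and $n$ be large, let $y$ be diffuse, and let $|T|\le L$. There is a random integer solution that uses each route $A$ meeting $T$ twice with probability exactly $y_A$.*

**Proof.** First, a set $X$ of at most $L^2$ customers is met twice by at most $4|X|$ of the $k$-routes of positive weight. Otherwise one of the two thin weightings supplies more than $2|X|$ of them. Choosing two customers of $X$ on each gives a multigraph on $X$ with more than $2|X|$ edges. It has a subgraph of minimum degree 3, and hence a cycle of length at most $2\log_2|X|+2$. This contradicts thinness.

Let $\mathcal A$ be the family of $k$-routes of positive weight that meet $T$ twice. Its union $X$ has at most $4kL\le L^2$ customers. By the first paragraph, every nonempty $X'\subseteq X$ has a customer lying on at most $4k$ of the routes of $\mathcal A$ that meet $X'$ twice. Remove such customers one at a time, and list them in reverse order of removal. Each customer then lies on at most $4k$ routes of $\mathcal A$ on which it is not the earliest listed.

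Process the routes of $\mathcal A$ in the order of their earliest listed customers. Assign to $A$ a subset $E_A$ of $[0,1-k^{-6}/2]$ of measure $y_A$, disjoint from the subsets already assigned to routes that share a customer with $A$.

There is room for $E_A$. The conflicting routes through the earliest listed customer of $A$ weigh at most $1-k^{-6}-y_A$. There are at most $4k^2$ other conflicting routes, each of weight at most $2\eta$, and $8k^2\eta\le k^{-6}/2$.

The longer routes that meet $T$ twice weigh at most $2L^2L^{-3}=o(1)$ in total. Give them disjoint subsets $E_A$, of measure $y_A$, in the rest of $[0,1]$.

Now draw a uniform point of $[0,1]$ and select the routes whose subsets contain it. These routes are disjoint. Serve every other customer alone. ∎

**Proof of Theorem 1.2.** By the separation theorem, a fractional solution satisfies all valid $L$-local inequalities if and only if it has the property of Lemma 4.1 for every $T$ with $|T|\le L$. Hence $Z^{(L)}\le Z^D$.

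This property is preserved when a customer is deleted from all routes and served alone. So $Z^{(L)}$ also changes by at most $2d_{\max}$ when one customer changes. The theorem follows from (11) and McDiarmid's inequality, as before. ∎

**Proof of Theorem 1.3.** Walk down from the root as follows. If both children of the current node contain integer solutions, call the branching *proper* and move to a child with at most half the leaves. Otherwise move to the child that contains integer solutions.

If the tree has $t$ leaves, we reach a leaf after at most $\log_2t$ proper branchings. By induction along the path, an integer solution that obeys the proper branchings obeys all branchings on the path.

Take an integer solution of this leaf. Let $\mathcal F$ consist of its routes through the customers named in the proper branchings, and let $V$ be the set of customers on these routes. Every integer solution that contains $\mathcal F$ belongs to the leaf.

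For any solution $y$, form $y'$ by deleting the customers of $V$ from all routes and adding the routes of $\mathcal F$ with weight 1. The map $y\mapsto y'$ is affine, and it sends integer solutions to integer solutions of the leaf. It raises the cost by at most $2Kd_{\max}\log_2t$.

Let $y$ attain $Z^{(L)}$. Each route in the support of $y'$ belongs to some integer solution containing $\mathcal F$, so $y'$ obeys the branching constraints.

Given $T$ with $|T|\le L$, apply the map to a random integer solution that agrees with $y$ in expectation on the routes meeting $T$ twice. Deleting customers cannot make a route meet $T$ twice. The image therefore agrees with $y'$ in expectation on such routes. Thus $y'$ satisfies every $L$-local inequality valid at the leaf.

The bound at the leaf is consequently at most $Z^{(L)}+2Kd_{\max}\log_2t$. The theorem follows from Theorem 1.2 with $c_k=\beta/(4Kd_{\max})$. ∎

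## 5 Other Regimes

The results are asymptotic. We have not computed $k_0$, and the proof requires $n^{1/(2k-1)}$ to be large. They show that a vanishing relative gap does not make exact solution by these methods efficient, but they make no prediction for instances of benchmark size.

Continuity of the demands matters. With equal demands and fixed capacity, the bound of Haimovich and Rinnooy Kan makes the gap $O(\sqrt n)$, which is smaller than $n^{k/(2k-1)}$ for every $k$.

Several cases are not settled here. We do not treat small $k$, capacities that are integer multiples of the mean demand, demands arbitrarily close to zero, or time constraints so tight that they limit the number of customers on a route. Theorems 1.2 and 1.3 also do not cover cuts on more than $n^\delta$ customers, or branching on aggregate quantities such as the fleet size.
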